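# Complementary Convex Programming with a Real Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the complementary convex programming problem

$$
P:\quad \text{maximize } z=cx\quad\text{subject to}\quad x\in X,\quad g_i(x)\le 0,\quad x_px_q=0\ \text{ for }(x_p,x_q)\in C,
$$

on the mesh of width Δ. Here the $g_i$ are convex and $X$ is a bounded polyhedron that is rational in units of Δ. Ibaraki obtained finite Δ-mesh convergence with K-cuts, C-cuts and Δ-cuts, assuming that $z$ takes only multiples of Δ on the mesh.

We prove finite Δ-mesh convergence for every real vector $c$. Every linear program has the given objective, and every Δ-cut is read from an optimal tableau. The source rows are suitably chosen integer combinations of the variables, K-cuts are rounded to rational coefficients, and cuts are retained. We also show that the rows can be selected so that the number of cuts is bounded in terms of the constraints and Δ alone, for all objectives at once. This bound is not explicit.

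## 1. Introduction

Ibaraki [12, Theorem 5] proved that three types of cuts, combined with the lexicographic dual simplex method, reach a Δ-mesh optimal solution of a bounded and mesh-feasible complementary convex programming (CCP) problem in finitely many steps. Like Gomory's proofs [10], [11], his proof begins by rounding the objective value down to the mesh. If the ratio of two objective coefficients is irrational, the objective values of mesh points are dense and this step is unavailable.

The restriction persists in later work. The method of Conforti, De Santis, Di Summa and Rinaldi [6] assumes an integer objective. So does the split-cut method of Bhardwaj and Narayanan [3, Theorem 1.7], whose bound on the number of cuts grows linearly with the objective gap. Lee [14, Section 1] freed Gomory's method from the lexicographic pivoting rule and from integral constraint data, and left open whether a finite method of this kind exists for an irrational objective.

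There are ways around the difficulty. One can use disjunctive cuts with many terms, obtained from an auxiliary problem [5]. One can also replace $c$ by an equivalent integer vector [9], in which case the linear programs no longer optimize $z$.

Here we keep both the objective and the tableau cuts. Theorem 7 gives finite Δ-mesh convergence for every real objective, under assumption (A) below. In particular it answers Lee's question for bounded pure integer programs with rational constraints, using Gomory's mixed-integer cut with the slack variables treated as continuous. Theorem 8 shows that the number of cuts can be bounded independently of $c$, which is also of interest for integer objectives. For two variables, a bound independent of $c$ was obtained with split cuts in [2].

Our source rows are integer vectors very close to the line through $c$. The use of such vectors comes from the work on Chvátal–Gomory closures of irrational sets by Dadush, Dey and Vielma [7], Dunkel and Schulz [8], and Braun and Pokutta [4]. There all cuts are available at once. A tableau offers only the vectors in one cone, and earlier cuts may make this cone arbitrarily narrow. Our main task is to select the rows so that this does not happen.

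Let $x_{n+i}=a_{i0}-\sum_j a_{ij}x_j$, $i=1,\dots,m_1$, be the slack variables, and put

$$X=\{x\in\mathbb R^n : x_k\ge0,\ k=1,\dots,n+m_1\}.$$

The set $C$ consists of pairs of these $n+m_1$ variables. We write $F_\Delta(P)$ for the set of feasible points of $P$ in $\Delta\mathbb Z^n$. A maximizer of $z$ on this set is a *Δ-mesh optimal solution*. Our standing assumption is:

**(A)** The numbers $a_{ij}$ $(j\ge1)$ and $a_{i0}/\Delta$ are rational, $X$ is bounded, and $g_1,\dots,g_{m_2}:\mathbb R^n\to\mathbb R$ are convex.

If only the feasible region of $P$ is bounded, as in [12], a bound on $\sum_jx_j$ may be appended. An irrational linear constraint whose slack does not occur in $C$ may be counted among the $g_i$. The set $F_\Delta(P)$ may be empty. We measure all variables in units of Δ, so from now on $\Delta=1$.

## 2. Orders on the Δ-Mesh

By an *order* we mean a total order $\succ$ on $\mathbb Q^n$ that is invariant under translation. It *refines* $z$ if $c\alpha>0$ implies $\alpha\succ0$. An example is the order of [12], which compares $z,x_{n+1},\dots,x_{n+m_1},x_1,\dots,x_n$ lexicographically. The next theorem is a form of Robbiano's classification [15].

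**Theorem 1:** For every order there are a unimodular matrix, with rows divided into blocks $Y^1,\dots,Y^s$, and unit vectors $\kappa^1,\dots,\kappa^s$, each with rationally independent components, that have the following property. If $\alpha\in\mathbb Q^n$ is nonzero and $i$ is the first index with $Y^i\alpha\ne0$, then

$$\alpha\succ0\iff\kappa^iY^i\alpha>0. \tag{1}$$

*Proof:* The origin is not a convex combination of positive vectors, since such a combination could be taken rational. Hence some real $c'\ne0$ satisfies $c'\alpha\ge0$ for all $\alpha\succ0$. It follows that $c'\alpha>0$ implies $\alpha\succ0$.

The integer vectors orthogonal to $c'$ form a primitive sublattice. After a unimodular change of coordinates, this sublattice is given by the vanishing of a first block $Y^1\alpha$. Up to a positive factor we then have $c'=\kappa^1Y^1$, and $\kappa^1$ admits no integer relation. Apply induction to the order on $\{\alpha:Y^1\alpha=0\}$. QED.

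Note that $\kappa^i$ lies in no proper rational subspace.

A *mesh flat of level $i$* is a set $\{x:Y^lx=v^l,\ l\le i\}$ with integer vectors $v^l$. By (1), its rational points form an interval of the order. The mesh flats of level $s$ are the mesh points.

## 3. Tableaus

All our LP problems consist of the inequalities of $X$ and finitely many rational cuts. A *tableau* is given by $n$ of these inequalities $H_jx\le h_j$ with linearly independent normals. In terms of their slacks $t_j=h_j-H_jx$ it reads

$$x=\bar x+\sum_{j=1}^n\alpha_j(-t_j). \tag{2}$$

The vectors $\bar x$ and $\alpha_j$ are rational, and every row vector $w$ satisfies

$$w=\sum_j(w\alpha_j)H_j. \tag{3}$$

We call the tableau *optimal* if $\bar x$ is feasible for the LP problem and $\alpha_j\succ0$ for all $j$. For the order of [12], these are the conditions of primal feasibility and lexicographic dual feasibility.

**Theorem 2:** A feasible LP problem has an optimal tableau. The solution $\bar x$ of any optimal tableau is the largest rational feasible point, and it maximizes every objective that the order refines. Suppose a cut excluding $\bar x$ is added and the problem remains feasible. Then the new solution is smaller than $\bar x$, and the cut is one of the $n$ inequalities of every new optimal tableau.

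*Proof:* For small $\varepsilon>0$, the form $\sum_i\varepsilon^i\kappa^iY^i$ agrees in sign with the order on the finitely many columns of all tableaus. An optimal basis for this form gives an optimal tableau. The second assertion follows from (2), and it implies that the new solution is smaller. A new optimal tableau that did not use the cut would also be optimal for the old problem. Its solution would then be $\bar x$, which has been excluded. QED.

## 4. K-Cuts and C-Cuts

These cuts are needed only when $\bar x$ is a mesh point.

Suppose $g_i(\bar x)>0$, and let $u$ be a subgradient of $g_i$ at $\bar x$. Kelley's cut [13] is $u(x-\bar x)\le-g_i(\bar x)$. Choose a rational vector $u'$ with $|(u'-u)(x-\bar x)|\le g_i(\bar x)/2$ on $X$, and a rational number $\beta$ with $0<\beta\le g_i(\bar x)/2$. Our *K-cut* is

$$u'(x-\bar x)\le-\beta. \tag{4}$$

It excludes $\bar x$ and no feasible point of $P$.

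Suppose a pair $(x_p,x_q)\in C$ has rows $x_k=\alpha_{k0}+\sum_j\alpha_{kj}(-t_j)$ with $\alpha_{k0}>0$ for $k=p,q$. Ibaraki's *C-cut* [12, Theorem 3] is

$$\sum_j\max\{0,\ \alpha_{pj}/\alpha_{p0},\ \alpha_{qj}/\alpha_{q0}\}\,t_j\ge1. \tag{5}$$

It is rational and excludes $\bar x$. A point with $t\ge0$ that violates it has $x_p>0$ and $x_q>0$, and so is infeasible.

## 5. Δ-Cuts

An integer vector $w$ gives the source row $wx=w\bar x+\sum_j(w\alpha_j)(-t_j)$. We use only rows for which $w\bar x$ is not an integer and all $w\alpha_j\ge0$. For these rows the Δ-cut of [12, (20)–(21)] is

$$\sum_j(w\alpha_j)t_j\ge w\bar x-\lfloor w\bar x\rfloor,\qquad\text{that is,}\qquad wx\le\lfloor w\bar x\rfloor. \tag{6}$$

It excludes $\bar x$ and no mesh point of the current LP problem.

Suppose the solution $\bar x$ of an optimal tableau is not a mesh point. Let $i$ be the first index for which $Y^i\bar x$ is not integral. Let $r$ be the number of rows of $Y^i$, and write

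$$y=Y^ix,\qquad \bar y=Y^i\bar x,\qquad\kappa=\kappa^i.$$

Let $A$ be the mesh flat of level $i-1$ containing $\bar x$, with $A=\mathbb R^n$ if $i=1$. An *earlier form* is a linear combination of the rows of $Y^1,\dots,Y^{i-1}$. Define

$$J=\{j:Y^l\alpha_j=0\text{ for all }l<i\},\qquad D=\{\pi\in\mathbb R^r:\pi Y^i\alpha_j\ge0\text{ for all }j\in J\},$$

and let $f(\pi)=\pi\bar y-\lfloor\pi\bar y\rfloor$.

**Theorem 3:** The vector $\kappa$ is interior to $D$. For each $\pi\in D$ there is an earlier form $p$, with integer multipliers, such that $w=\pi Y^i+p$ satisfies $w\alpha_j\ge0$ for all $j$. If $\pi$ is integral and $f(\pi)>0$, then $w$ gives a Δ-cut, and on $A$ this cut reads

$$\pi y\le\lfloor\pi\bar y\rfloor. \tag{7}$$

*Proof:* For $j\in J$, (1) shows that either $Y^i\alpha_j=0$ or $\kappa Y^i\alpha_j>0$. This proves the first assertion.

For small $\varepsilon>0$, the earlier form $\sum_{l<i}\varepsilon^l\kappa^lY^l$ is positive on every $\alpha_j$ with $j\notin J$. So is a nearby earlier form with rational multipliers, and a suitable large multiple of it serves as $p$. Finally, $px$ is a constant integer on $A$, so (6) reduces to (7). QED.

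We call this the *cut of $\pi$*.

## 6. Selection of the Source Rows

A *phase* keeps $i$ and $A$ fixed. It adds cuts of Theorem 3 and reoptimizes until the LP problem is infeasible, its solution leaves $A$, or $\bar y$ is integral. The objects $\bar y$, $D$ and $f$ always refer to the current optimal tableau. The following data are fixed when the phase starts.

**The set $L$.** Let $B$ be any set of inequalities of the starting LP problem that can hold simultaneously as equations on $A$. Let $E(B)$ consist of the $\pi\in\mathbb R^r$ for which $\pi Y^i$ is a nonnegative combination of the normals of $B$ plus an earlier form. This is a rational polyhedral cone.

For rational $\pi\in E(B)$, the function $\pi y$ is a rational constant on the subset of $A$ where $B$ is tight. Choose finitely many nonzero integer generators of $E(B)$, scaled so that these constants are integers. Let $L$ be the union of these generators over all $B$.

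**The norm.** Let $d>0$ bound the diameter of $Y^iX$ in the ordinary Euclidean norm $\|\cdot\|$. Write each $\pi\in\mathbb R^r$ as $\pi=q\kappa+\gamma$ with $\gamma\perp\kappa$. For a parameter $R\ge1$ put

$$|\pi|^2=(q/R)^2+(10d\|\gamma\|)^2,\qquad Z=\{\pi:\ R\le q\le3R,\ \ 10d\|\gamma\|\le1\}.$$

Distances, balls and volumes of vectors $\pi$ refer to this norm. The dual norm is given by

$$|y|_*^2=(R\kappa y)^2+\bigl(\|y_\perp\|/(10d)\bigr)^2,$$

where $y_\perp$ is the component of $y$ orthogonal to $\kappa$. The cylinder $Z$ contains the unit ball about $e=2R\kappa$, and $|\pi|<4$ on $Z$. Moreover,

$$|\pi(y-y')-q\kappa(y-y')|\le1/10\qquad\text{for }\pi\in Z\text{ and }y,y'\in Y^iX. \tag{8}$$

**The constants.** Let $\Lambda\ge4$ be an integer with $|a|\le\Lambda$ for all $a\in L$ and all $R\ge1$. Put

$$\theta=\frac1{r\Lambda},\qquad N=(1+32/\theta)^r,\qquad M=2^{\#L+N+1}.$$

The *volume* of a linearly independent set is that of the parallelepiped it spans. The empty set has volume 1.

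Call $S\subseteq L$ *small* if it is linearly independent and has fewer than $r$ elements. Its span is a proper rational subspace and does not contain $\kappa$. Hence the projection $\pi\mapsto\gamma$ is injective on that span. The projected set has a positive volume that does not depend on $R$, and the volume of $S$ is at least as large. Let $\mu_0\le1$ be the least of these projected volumes. Define, for $m\ge1$,

$$\mu_1=\frac{\mu_0}2,\qquad \delta_m=\frac{\theta\mu_m}{2\Lambda^{r-1}},\qquad\eta_m=\frac{\theta\delta_m}{2^{M+3}},\qquad\mu_{m+1}=\eta_m\mu_m, \tag{9}$$

and put $\rho=\eta_{N+1}$. These numbers lie in $(0,1)$, decrease with $m$, and do not depend on $R$.

**Theorem 4:** The following conditions hold for all sufficiently large $R$.

(R1) $Z\subseteq D$ for the first tableau of the phase.

(R2) $Z$ has distance at least $1/2$ from the span of every small set.

(R3) The lattice $\mathbb Z^r$ has a basis $b_1,\dots,b_r$ with $\sum_l|b_l|\le\rho$.

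*Proof:* For $\pi\in Z$ we have $\|\pi/q-\kappa\|\le1/(10dR)$. So (R1) follows from Theorem 3.

On the span of a small set, $|q|\le K\cdot10d\|\gamma\|$ for a constant $K$ independent of $R$. A vector within distance $1/2$ of $Z$ has $q\ge R/2$ and $10d\|\gamma\|\le3/2$. It cannot lie in that span if $R>3K$. This gives (R2).

Dirichlet's approximation theorem gives nonzero integer vectors with $\gamma$ arbitrarily small. Their directions approach the line through $\kappa$. Thus the integer vectors with $10d\|\gamma\|<\rho/r^2$ span a rational subspace containing $\kappa$, which must be $\mathbb R^r$. Fix $r$ independent vectors among them. For large $R$, each has norm less than $\rho/r^2$. By the Hermite normal form, $\mathbb Z^r$ has a basis whose members are combinations of these vectors with coefficients in $[0,1]$. This basis satisfies (R3). QED.

Fix such an $R$, and write $U=Z\cap D$. The phase maintains a list $W$ of vectors.

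**Row selection rule:** At each step add the cut of an integer vector $\pi\in U$, chosen as follows.

(a) *First step.* Take any $\pi$ with $f(\pi)>0$, and set $W=(\pi)$.

(b) *Long step.* At a later step, take a $\pi$ with $f(\pi)\ge1/2$ if there is one, and reset $W=(\pi)$.

(c) *Short step.* Otherwise let $m$ be the length of $W$. Take a $\pi$ with $f(\pi)\ge\theta/2$ whose distance from every proper subspace spanned by members of $L\cup W$ is at least $\eta_m$. Append $\pi$ to $W$.

We must show that these choices are possible. We first show that a long step can fail only because of a lattice point near $\bar y$.

**Theorem 5:** Suppose $U$ contains a ball of radius $\delta$ with $\rho\le\theta\delta/4$, and $f(\pi)<1/2$ for every integer $\pi\in U$. Then there are $v\in\mathbb Z^r$ and $k\in\mathbb Z$ such that $\ell(\pi)=\pi(\bar y-v)$ satisfies

$$k-\theta/4<\ell(\pi)<k+1/2+\theta/4\qquad\text{for all }\pi\in U. \tag{10}$$

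Moreover,

$$|\bar y-v|_*\le1/(2\delta),\qquad|R\kappa(\bar y-v)|\le1/2. \tag{11}$$

*Proof:* Since the $b_l$ form a lattice basis, there is $v\in\mathbb Z^r$ with $|b_l(\bar y-v)|\le1/2$ for all $l$. For integer $\pi$, the fractional part of $\ell(\pi)$ is $f(\pi)$.

Let $\pi_0$ be the center of the ball. Put $\lambda=\theta/4$ and $U^-=(1-\lambda)U+\lambda\pi_0$. Every point of $U^-$ is the center of a ball of radius $\lambda\delta\ge\rho$ contained in $U$. It therefore lies in a cell of the lattice basis whose vertices all belong to $U$.

At adjacent vertices of such a cell, the values of $\ell$ differ by at most $1/2$ and belong to $\mathbb Z+[0,1/2)$. They must lie in the same interval of this set. By convexity, $\ell$ maps the whole cell into that interval. Hence $\ell(U^-)\subseteq\mathbb Z+[0,1/2)$. Since $U^-$ is connected, $\ell(U^-)\subseteq[k,k+1/2)$ for one integer $k$.

For $\pi\in U$, apply this to $\pi_0$ and to $(1-\lambda)\pi+\lambda\pi_0$. We get

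$$-\lambda/2<(1-\lambda)(\ell(\pi)-k)<1/2,$$

which implies (10). In particular $\ell$ varies by less than 1 on $U$. Its variation on the ball is $2\delta|\bar y-v|_*$. Its values at $3R\kappa\in U$ and $R\kappa\in U$ differ by $2R\kappa(\bar y-v)$. This gives (11). QED.

**Theorem 6:** Whichever optimal tableaus are used, the row selection rule can always be carried out. The phase ends after at most $(N+1)(8Rd+2)$ cuts.

*Proof:* **(i) The first step.** By (R1), $U=Z$. By (R3), $Z$ contains integer vectors $\pi,\pi+b_1,\dots,\pi+b_r$. If $f$ vanished on all of them, every $b_l\bar y$ would be an integer and $\bar y$ would be integral. So (a) is possible.

**(ii) The effect of a long step.** Suppose a long step uses $\pi'=q'\kappa+\gamma'$ at $\bar y$. Every later solution in $A$ satisfies $\pi'(y-\bar y)\le-1/2$. By (8) and $q'\le3R$,

$$R\kappa(y-\bar y)\le-2/15. \tag{12}$$

For any $\pi\in Z$, (8) and (12) give $\pi(y-\bar y)\le-2/15+1/10<0$. The previous cuts of the phase hold at $\bar y$, so they are strictly slack at all later solutions in $A$. Thus, among the cuts of the phase, only those listed in $W$ can belong to the current tableau.

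**(iii) Generators of $D$.** Consider a step after the first. Let $B$ be the set of inequalities of the tableau that come from the starting LP problem. The others are cuts of certain vectors $\pi_j\in W$. We claim that

$$D=E(B)+\operatorname{cone}\{\pi_j\}. \tag{13}$$

Each normal of the tableau is nonnegative on all columns, and earlier forms vanish on the columns indexed by $J$. So the right side is contained in $D$.

Conversely, let $\pi\in D$. By Theorem 3 and (3), $\pi Y^i$ plus an earlier form is a nonnegative combination of the normals of the tableau. The normal of the cut of $\pi_j$ is $\pi_jY^i$ plus an earlier form. Subtracting the corresponding multiples of the $\pi_j$ from $\pi$ leaves a member of $E(B)$. This proves (13).

Hence $D$ is generated by integer vectors $a\in L\cup W$ with

$$|a|\le\Lambda,\qquad a\bar y\in\mathbb Z. \tag{14}$$

They span $\mathbb R^r$, because $D$ has interior points. By Theorem 2, they include the last member of $W$.

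**(iv) A ball in $U$.** Call a linearly independent subset of $L\cup W$ *admissible* if it has at most $r-1$ members outside $W$. We claim that, when $W$ has length $m$,

$$\text{every admissible set has volume at least }\mu_m. \tag{15}$$

Adjoining a vector to an independent set multiplies the volume by its distance from the span of the set. For $m=1$, (15) therefore follows from (R2) and the definition of $\mu_0$.

Suppose a short step appends $\pi$. An admissible set without $\pi$ was admissible before. An admissible set with $\pi$ arises by adjoining $\pi$ to a previously admissible set of fewer than $r$ vectors. By (c), its volume is at least $\eta_m\mu_m=\mu_{m+1}$. This proves (15).

Extend the last member of $W$ to a basis $a_1,\dots,a_r$ of $\mathbb R^r$ taken from the generators in (iii). This set is admissible. The parallelepiped

$$\Bigl\{e+\theta\sum_l\lambda_la_l:\ 0\le\lambda_l\le1\Bigr\}$$

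lies in $D$ and in the unit ball about $e$, hence in $U$. Its opposite facets are at least $\theta\mu_m/\Lambda^{r-1}$ apart. Thus $U$ contains a ball of radius $\delta_m$.

**(v) Existence of a short step.** Suppose $m\le N+1$ and no long step is possible. Theorem 5 applies with $\delta=\delta_m$.

Since $\bar y\ne v$, some generator $a$ has $\ell(a)\ne0$. By (14), $\ell(a)$ is an integer. Both $e$ and $e+\theta a$ lie in $U$, so $\ell$ varies by at least $\theta$ on $U$. By (10), a maximizer $\pi^*$ of $\ell$ on $U$ satisfies $\ell(\pi^*)>k+3\theta/4$.

Put $U'=\pi^*+(\theta/4)(U-\pi^*)\subseteq U$. Since $\ell$ varies by less than 1 on $U$, we have

$$k+\theta/2<\ell<k+1\qquad\text{on }U'.$$

Every integer vector of $U'$ therefore has $f\ge\theta/2$.

The set $U'$ contains an open ball of radius $\theta\delta_m/4$. Rule (c) names at most $M$ subspaces, and each lies in a hyperplane. Any open ball contains an open ball of half the radius that misses a given hyperplane. So $U'$ contains an open ball of radius $2\eta_m$ that misses all these subspaces. By (R3), there is an integer vector within distance $\rho\le\eta_m$ of its center. This vector satisfies (c).

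**(vi) At most $N$ short steps occur in succession.** Suppose that, following a first or long step, a long step is impossible at $N+1$ successive solutions $\bar y_1,\dots,\bar y_{N+1}$ of the phase. Let $v_1,\dots,v_{N+1}$ be the lattice points given by Theorem 5. For $m\le N$, let $\pi_m$ be the vector chosen at $\bar y_m$, which exists by (v).

By Theorem 2, the cut of $\pi_m$ is tight at $\bar y_{m+1}$. Hence $0<\pi_m(\bar y_m-\bar y_{m+1})<1$, and (8) gives $|\bar y_m-\bar y_{m+1}|_*\le2$. With (11) we obtain $|v_m-v_{m+1}|_*\le3/\delta_{N+1}$. Consequently

$$|b_l(v_m-v_{m+1})|\le3\rho/\delta_{N+1}<1\qquad\text{for all }l.$$

These numbers are integers, so they vanish and all the $v_m$ coincide. The second inequality of (11) now gives $|R\kappa(\bar y_m-\bar y_1)|\le1$, and hence $|\bar y_m-\bar y_1|_*\le2$ for every $m$.

For $m<m'$, the point $\bar y_{m'}$ satisfies the cut of $\pi_m$. Thus $\pi_m(\bar y_m-\bar y_{m'})\ge\theta/2$, and so $|\bar y_m-\bar y_{m'}|_*\ge\theta/8$. In the dual norm, the $N+1$ open balls of radius $\theta/16$ about these points are disjoint and lie in one ball of radius $2+\theta/16$. Comparing volumes gives $N+1\le(1+32/\theta)^r=N$, a contradiction.

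**(vii) The count.** By (v) and (vi), the rule never fails. The value $\kappa\bar y$ does not increase while the solution stays in $A$, and its range has length at most $d$. By (12), there are at most $15Rd/2+1$ long steps. The first step and each long step are followed by at most $N$ short steps. QED.

## 7. The Cutting Plane Method and its Finite Δ-Mesh Convergence

Fix an order that refines $z$, for example that of [12].

**Cutting plane method:**

*Step 1:* Start with the LP problem over $X$.

*Step 2:* If the current LP problem is infeasible, stop: $F_\Delta(P)$ is empty. Otherwise take any optimal tableau. If its solution $\bar x$ is in $F_\Delta(P)$, stop and return $\bar x$.

*Step 3:* If $\bar x$ is a mesh point, add the K-cut (4) or the C-cut (5) of a violated constraint. Otherwise carry out one phase of Section 6. Return to Step 2.

**Theorem 7:** Under assumption (A), for every $c\in\mathbb R^n$, the method stops after finitely many cuts. It returns a Δ-mesh optimal solution of $P$, or correctly reports that $F_\Delta(P)$ is empty.

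*Proof:* All cuts are rational, so Sections 3–6 apply throughout. No cut excludes a point of $F_\Delta(P)$. By Theorem 2, both stopping conclusions are therefore correct.

The successive solutions decrease strictly in the order. The rational points of a mesh flat form an interval, so the sequence enters each mesh flat at most once and leaves it at most once. Only finitely many mesh flats meet $X$.

By Theorem 6, each execution of Step 3 is finite. Unless it makes the LP problem infeasible, it produces one of these entries or exits. Indeed, a K-cut or C-cut leaves a flat of level $s$, while a phase either leaves its flat $A$ or enters a flat of level $i$. Thus Step 3 is executed finitely often. QED.

If the components of $c$ are rationally independent, then $c\alpha_j\ne0$ for every column. In that case every basis that is primal and dual feasible in the ordinary sense gives an optimal tableau, and no lexicographic rule is needed.

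## 8. Example

Let $\Delta=1$, and consider

$$\text{maximize } x_1+\sqrt2\,x_2\quad\text{subject to}\quad 8x_1+7x_2\le8,\quad x_2\le1,\quad x_1x_2=0,\quad x_1,x_2\ge0.$$

There is one block, $y=x$, and we may take $d=\sqrt2$. For illustration we use $R=8$, which is much smaller than Theorem 4 requires. The integer vectors of $Z$ are $(5,7)$, $(7,10)$ and $(12,17)$.

| Solution | Generators of $D$ | $f$ on the three vectors | Cut added |
|---|---|---|---|
| $(1/8,\ 1)$ | $(0,1),\ (8,7)$ | $5/8,\ 7/8,\ 1/2$ | $7x_1+10x_2\le10$ |
| $(10/31,\ 24/31)$ | $(7,10),\ (8,7)$ | $1/31,\ 0,\ 1/31$ | $5x_1+7x_2\le7$ |
| $(0,\ 1)$ | | | none |

At the second solution no long step is possible. The three fractional parts are the values of $\pi(\bar y-v)$ for $v=(0,1)$, which is the situation described by Theorem 5. One short step then leads to the Δ-mesh optimal solution $(0,1)$.

## 9. A Bound Independent of the Objective

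The parameter $R$ depends on how well the objective can be approximated by integer vectors. Nevertheless, finitely many selection rules serve all objectives. The proof uses compactness of the space of orders, in the way Sikora [16] used it for universal Gröbner bases.

By a *selection rule* we mean a prescription of one cut (4), (5) or (6), given the current optimal tableau and the preceding steps.

**Theorem 8:** Fix Δ and constraints satisfying (A). There are an integer $T$, a finite set of rational inequalities, and finitely many selection rules with the following property. For every $c\in\mathbb R^n$ and every order refining $z=cx$, one of the rules reaches a correct stop after at most $T$ cuts, all taken from that finite set. This holds whichever optimal tableaus are used.

*Proof:* The method and its termination proof use only the order. For a given order, fix all the choices in the method other than the optimal tableaus. This defines a selection rule. Its possible runs form a tree. The tree branches finitely, since each LP problem has finitely many tableaus, and it has no infinite path. By König's lemma it is finite.

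Let $S$ be the finite set of all columns of all tableaus of all LP problems in this tree. Consider another order that gives the same signs to the members of $S$. Each LP problem in the tree has the same optimal tableaus for both orders. Whether an inequality is a cut (4), (5) or (6) of a given tableau does not depend on the order. The same rule therefore has the same runs for the second order, and its stops are correct by Theorem 2.

Identify an order with its sign function in $\{+1,-1\}^{\mathbb Q^n\setminus\{0\}}$. The orders are defined by two kinds of conditions: opposite vectors have opposite signs, and a sum of two positive vectors is positive. Each condition involves at most three coordinates. Hence the orders form a closed, and therefore compact, subset of this product space.

We have shown that each order has an open neighborhood served by one finite tree. Choose a finite subcover. Take the corresponding rules, the cuts occurring in their trees, and the greatest depth $T$ of these trees. QED.

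## 10. Discussion

The method differs from that of [12] in three respects. It uses additional source rows, it rounds K-cuts to rational coefficients, and it retains cuts. For Theorem 7, retention is needed only within a phase. In Step 2 one may delete all cuts outside the current optimal tableau, since this does not change $\bar x$ and the solutions still decrease.

The results concern termination. The constants of Section 6 are very large, Theorem 8 gives no formula for $T$, and we make no claim of practical efficiency. Running the rule of Section 6 presupposes exact computation with $c$ and knowledge of the blocks of Theorem 1. Once the rules of Theorem 8 are known, finitely many sign tests on rational vectors select one of them, and no further computation with $c$ is needed.

Two questions remain. Gomory's fractional cut reduces the coefficients of (6) modulo 1, which can move the normal out of $Z$, so our proof does not cover a method restricted to those cuts. Also, when the objective has ties on the mesh, we still use an order to choose among optimal solutions. We do not know whether this choice can be left completely free.
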